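\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Hhat}{\hat H}
\newcommand{\Ghat}{\hat G}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Learning discrete Bayesian networks in time $(2-\varepsilon)^n$\\ and polynomial sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the structure of a discrete Bayesian network with $n$ nodes and at most $d$ parents per node can be learned without faithfulness or incoherence conditions. The best general method has been dynamic programming over all $2^n$ subsets of the nodes. We improve the base of this exponential for every $d$. If the conditional probabilities are bounded away from zero, then polynomially many samples and time $(2-\varepsilon)^n$ suffice to find a network with at most $d$ parents per node that fits the distribution. Here $\varepsilon>0$ depends only on $d$. The skeleton is recovered exactly when sparsity identifies it with an inverse polynomial gap. For arbitrary data, we match the likelihood of the best network with $d$ parents per node in time $2^{(1-\Omega(1/d^2))n}$, by giving $O(d^2)$ parents to a small fraction of the nodes. Finally, we prove that the strong exponential time hypothesis forces the base in the first result to tend to $2$ as $d$ grows, even for binary variables with all conditional probabilities at least $1/10$.
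\end{abstract}

\section{Introduction}

\paragraph{Motivation.} A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one small table per node.

\begin{definition}[Bayesian Network]
Let $G$ be a DAG on $V=\{1,\dots,n\}$ in which node $v$ has parent set $\pi_v$. A distribution $P$ on $\{1,\dots,m\}^n$ is a Bayesian network on $G$ if
\[
P(x)=\prod_{v\in V}p_v(x_v\mid x_{\pi_v})
\]
for some conditional probability tables $p_v$.
\end{definition}

When each node has at most $d$ parents, polynomially many samples contain enough information to find a good network \cite{hoffgen}. The obstacle is computation. Barik and Honorio \cite{barik} propose to recover the skeleton in polynomial time by regularized regression, under a mutual incoherence condition on the second moments. Other fast methods need other conditions that restrict how the effects of different edges may combine. We ask how much time is needed when all such conditions are dropped.

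\paragraph{Related work.} Polynomial time is achievable for trees \cite{chowliu} and for polytrees of bounded in-degree with a known skeleton \cite{choo}. Methods based on independence tests \cite{spirtes} assume faithfulness, whose finite-sample form is restrictive \cite{uhler}. Abbeel et al.~\cite{abbeel} learn positive networks of bounded in-degree and out-degree in polynomial time, but they return a factor graph and no DAG. Raskutti and Uhler \cite{raskutti} show that the sparsest fitting DAG is consistent under a condition weaker than faithfulness. Finding it requires a search over node orders.

The standard exact search is dynamic programming over subsets of nodes, which takes time $2^n\poly(n)$ \cite{ott,koivisto,silander}. It can be accelerated if a graph of bounded degree containing the skeleton is supplied \cite{perrier}. Without faithfulness, the Markov blankets of the distribution do not provide such a graph (see Section~\ref{sec:example}).

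\paragraph{The base two has been a barrier.} Score maximization is NP-hard for $d\ge2$ \cite{chickering96}. Hardness persists in the large-sample limit, for marginals of networks with hidden variables \cite{chickering04,bcgm}. Harviainen et al.~\cite{harviainen} point out that the base $2$ has not been improved in two decades, even for constant $d$, and they improve it on a quantum computer. A later version of their paper also shows that the base $2$ is classically optimal under the strong exponential time hypothesis (SETH), when arbitrary scores are given for subexponentially many parent sets. That bound does not concern samples from a network of constant in-degree.

\paragraph{Contributions.}
\begin{enumerate}
\item For every $d$, we learn positive networks of in-degree $d$ in time $2^{(1-\varepsilon_d)n}\poly(n)$ with $\varepsilon_d>0$ (Theorem~\ref{thm:main}). The output has in-degree at most $d$. We assume no faithfulness, incoherence or bound on the out-degree.
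\item For every data set, we reach the maximum likelihood over in-degree $d$ in time $2^{(1-\Omega(1/d^2))n}\poly(n)$, using $O(d^2)$ parents at a small fraction of the nodes (Theorem~\ref{thm:agnostic}).
\item Under SETH, the saving in Theorem~\ref{thm:main} must vanish as $d\to\infty$, for any algorithm (Theorem~\ref{thm:lower}).
\end{enumerate}
Learning a positive network therefore behaves like $k$-SAT. The optimal base is below $2$ for each $d$ and, under SETH, its limit is $2$.

\section{Preliminaries}

We write $\calG_d$ for the DAGs on $V$ with in-degree at most $d$, and $|G|$ for the number of edges of $G$. The skeleton of $G$ is its underlying undirected graph. The set $M_G(u)$ consists of the parents of $u$, its children, and the other parents of its children. Each set $\pi_v\cup\{v\}$ contains at most $d(d+1)$ ordered pairs of distinct nodes, so
\begin{equation}\label{eq:moral}
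\sum_{u\in V}|M_G(u)|\le d(d+1)n\qquad\text{for }G\in\calG_d .
\end{equation}
If $P$ is a network on $G$, then $X_u$ is independent of all other variables given those in $M_G(u)$.

\paragraph{Entropy.} Logarithms are natural. We write $H(u\mid B)$ for the conditional entropy of $X_u$ given $X_B$ under $P$. Its value under the empirical distribution of $N$ independent samples is $\Hhat(u\mid B)$. The error of a structure $G$ is
\[
\KL(G)\triangleq\min_{Q\text{ a network on }G}\KL(P\,\|\,Q)=\sum_{v\in V}H(v\mid\pi_v)-H(X_V).
\]

\paragraph{Scores.} A decomposable score has the form $s(G)=\sum_v s_v(\pi_v)$, and smaller values are better. The main example is
\begin{equation}\label{eq:score}
s_v(S)=\Hhat(v\mid S)+\lambda|S|,\qquad\lambda\ge0 .
\end{equation}
For $\lambda=0$, the maximum log-likelihood of $G$ equals $-Ns(G)$. We count arithmetic operations on scores at unit cost. The degree of a polynomial $\poly(\cdot)$ may depend on $d$.

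\section{Problem Description}

We receive $N$ independent samples from a network $P$ on an unknown $G^*\in\calG_d$. We want a DAG $\Ghat\in\calG_d$ with small $\KL(\Ghat)$. When the skeleton of $G^*$ is identifiable, we also want $\Ghat$ to have that skeleton. For the analysis we fix a topological order $\prec$ of $G^*$ and write $M(u)=M_{G^*}(u)$.

\subsection{Our Main Assumption}

We assume that no table entry is close to zero. This leaves room for exact cancellations, so an edge of $G^*$ may be invisible once we condition on all other variables. One edge at each node cannot be hidden in this way. If $c$ is the \emph{last} child of $u$ in the order $\prec$, then $p_c$ is the only table that contains both $u$ and $c$, and nothing can cancel it.

The last child also marks the moment after which a dynamic program has no further use for $u$. Our algorithm combines these two facts.

\section{Modeling}

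Let $\alpha$ be a known lower bound on the table entries, and let $\eta\in(0,1)$ be the desired error per node. We use the constants
\[
\Delta=2d(d+1),\quad \beta=2^{-\Delta-1},\quad \Lambda=\frac{16(d+1)\Delta}{\beta},\quad \chi=(\Delta+1)\Lambda+2d+1,\quad t=\Lambda+\Delta+1,
\]
which depend only on $d$, and the thresholds
\[
\theta=\frac{\sqrt\eta}{d\,3^{\Lambda}},\qquad \tau=\frac{\alpha^{3t}\theta^2}{32}.
\]

\subsection{Substitute Model}

Very weak edges cannot be detected from samples, so we compare our output with a pruned copy of $G^*$. The \emph{strength} of an edge $u\to c$ is
\[
w(u,c)\triangleq\max_{a,a',b,z}\ \log\frac{p_c(b\mid a,z)}{p_c(b\mid a',z)},
\]
where $a,a'$ are values of $X_u$, $b$ is a value of $X_c$, and $z$ assigns the other parents of $c$.

Take each node $u$ with $|M(u)|\le\Lambda$, and let $c_1\prec\dots\prec c_\ell$ be its children. For $j=\ell,\ell-1,\dots$, delete the edge $u\to c_j$ as long as
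\begin{equation}\label{eq:prune}
w(u,c_j)\le\theta+2\sum_{i>j}w(u,c_i),
\end{equation}
and stop at the first $j$ for which this fails. All strengths and sets $M(u)$ refer to the original network. The resulting DAG is the \emph{substitute model} $G^\circ$. The algorithm never constructs it.

\subsection{Our Model}\label{sec:algorithm}

We turn the search for a DAG into a shortest path problem. The input consists of the samples and a table of local scores $s_v(S)$ for $|S|\le d$. Let $T_v\subseteq V\setminus\{v\}$ minimize $s_v$ among these sets.

\paragraph{Step 1: screening.} Call a node $u$ \emph{screened} if some $B_u\subseteq V\setminus\{u\}$ with $|B_u|\le\Delta$ satisfies
\[
\Hhat(u\mid B_u)\le 2\tau+\min_{B\subseteq V\setminus\{u\},\ |B|\le\Lambda}\Hhat(u\mid B).
\]
Fix a smallest such $B_u$. Estimating Markov blankets by conditional entropy follows \cite{abbeel}. A \emph{hub} is a node that lies in more than $\Lambda$ of the sets $B_u$. Let $C_u$ consist of $u$ and the members of $B_u$ that are not hubs.

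\paragraph{Step 2: coloring.} Two screened nodes $u\neq u'$ \emph{conflict} if $C_u\cap C_{u'}\neq\emptyset$, or $u'\in T_u$, or $u\in T_{u'}$. Each node lies in at most $\Lambda+1$ sets $C_u$. Hence every subgraph of the conflict graph has average degree at most $(\Delta+1)\Lambda+2d$. Color this graph properly with $\chi$ colors, by removing a node of least degree, coloring the rest, and putting it back. A color class is \emph{large} if it has at least $n/(4\chi)$ nodes.

\paragraph{Step 3: search with forgetting.} For each large class $U$, form a directed graph on the states
\[
\calA_U\triangleq\big\{A\subseteq V:\ |\{u\in U: C_u\subseteq A\}|\le\beta|U|/2\big\}.
\]
There are two kinds of moves between states:
\begin{itemize}
\item \emph{add} a node $v\notin A$, at cost $\min_{S\subseteq A,\,|S|\le d}s_v(S)-s_v(T_v)\ge0$;
\item \emph{forget} a node $u\in A\cap U$ by removing it from $A$, at cost $0$.
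\end{itemize}
Find a cheapest path from $\emptyset$ to $V\setminus U$. One exists, since every subset of $V\setminus U$ is a state. Give each node the minimizing parent set from its first addition. A node $u$ that is never added receives $T_u$.

The output $\Ghat$ is the best DAG found over all large classes, or the empty DAG if no class is large. If $n<16\chi/\beta$, we use exhaustive search instead.

These moves resemble the pebble game \cite{sethi}. The usual dynamic program must remember each placed node so that it is scored exactly once. Subtracting $s_v(T_v)$ removes this need for nodes in $U$. Adding such a node twice only overpays, and skipping it means placing it last with its best parents. Bounding the number of states through forbidden local patterns is an idea of Bj\"orklund et al.~\cite{bjorklund}.

\section{Main Result}

\subsection{Technical Assumptions}

\begin{assumption}[Positivity]\label{as:pos}
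$P$ is a Bayesian network on $G^*\in\calG_d$, and all of its table entries are at least $\alpha>0$.
\end{assumption}

Call the sample \emph{accurate} if $|\Hhat(u\mid B)-H(u\mid B)|\le\tau$ for all $u$ and all $|B|\le\Lambda$.

\begin{lemma}\label{lem:accurate}
Under Assumption~\ref{as:pos} there is a constant $C=C(d,m,\alpha)$ such that a sample of size $N\ge C\eta^{-2}\log(2n/\delta)$ is accurate with probability at least $1-\delta$.
\end{lemma}
(The proof is in Appendix~\ref{app:accurate}.)

The next lemma says that pruning costs little and makes last children visible.

\begin{lemma}\label{lem:last}
Under Assumption~\ref{as:pos} we have $\KL(G^\circ)\le\eta n/2$. If the sample is accurate, then:
\begin{enumerate}
\item at least $n/2$ nodes are screened;
\item if $u$ is screened, $|M(u)|\le\Lambda$, and $u$ has a child in $G^\circ$, then its last child in $G^\circ$ lies in $B_u$.
\end{enumerate}
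\end{lemma}
(The proof is in Appendix~\ref{app:last}.)

Exact recovery of the skeleton also needs the skeleton to be identifiable.

\begin{assumption}[Sparsity Gap]\label{as:gap}
For some $\zeta\in(0,1]$, every $G\in\calG_d$ with $|G|\le|G^*|$ and a skeleton different from that of $G^*$ has $\KL(G)>\zeta$.
\end{assumption}

\paragraph{Discussion on the technical assumptions.}
\begin{itemize}
\item Assumption~\ref{as:pos} concerns one table at a time. The value of $\alpha$ affects the sample size but not the base of the running time.
\item Assumption~\ref{as:gap} is a quantitative version, for skeletons, of the sparsest Markov representation condition \cite{raskutti}. Every faithful network satisfies it for some $\zeta$. It is used only in the last statement of Theorem~\ref{thm:main}.
\item Theorem~\ref{thm:agnostic} uses neither assumption.
\end{itemize}

\subsection{Statement of Main Theorems}

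\begin{theorem}\label{thm:main}
Let $d\ge1$ and $\varepsilon_d=\beta/(32\chi)=2^{-O(d^2)}$. The deterministic algorithm of Section~\ref{sec:algorithm} returns a DAG $\Ghat\in\calG_d$ in time
\[
\big(2^{(1-\varepsilon_d)n}+N\big)\poly(n).
\]
Suppose that Assumption~\ref{as:pos} holds and $N\ge C\eta^{-2}\log(2n/\delta)$. With probability at least $1-\delta$, the following statements hold.
\begin{enumerate}
\item For any decomposable score, which may depend on the sample, $s(\Ghat)\le s(G^\circ)$. If every edge of $G^*$ has strength at least $\sqrt\eta$, then $G^\circ=G^*$.
\item For the score \eqref{eq:score},
\[
\KL(\Ghat)+\lambda|\Ghat|\le\lambda|G^*|+\eta n .
\]
\item If Assumption~\ref{as:gap} also holds, and we use \eqref{eq:score} with $\lambda=\zeta/(2dn)$ and $\eta=\lambda/(2n)$, then $\Ghat$ has the skeleton of $G^*$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. If a few nodes may have extra parents, all assumptions can be removed and the saving becomes much larger.

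\begin{theorem}\label{thm:agnostic}
Let $d\ge1$ and $\gamma\in(0,1]$. There is a randomized algorithm that, on any data set of size $N$, runs in time
\[
\big(2^{(1-\gamma/(300d^2))n}+N\big)\poly(n)
\]
and returns a DAG $\Ghat$ with the following properties.
\begin{enumerate}
\item No node has more than $4d(d+1)$ parents, and at most $\gamma n$ nodes have more than $d$.
\item With probability at least $1-e^{-n}$, the maximum likelihood of $\Ghat$ is at least that of every DAG in $\calG_d$.
\item Suppose the data are $N\ge C'\eta^{-2}\log^2(2/\eta)\log(2n/\delta)$ independent samples from any distribution $P$, where $C'=C'(d,m)$. Then $\KL(\Ghat)\le\min_{G\in\calG_d}\KL(G)+\eta n$ with probability at least $1-\delta-e^{-n}$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:agnostic}, guesses a set of nodes and turns them into sinks by arc reversal \cite{shachter}. Each guessed node is suitable with probability at least $2/3$ and halves the search space. Nederlof \cite{nederlof} uses a random subset in a related way for set cover.

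\subsection{Illustrative Example}\label{sec:example}

A \emph{noisy copy} of a sign equals that sign with probability $3/4$ and its negative otherwise. Let $X_1$ be a uniform sign, $X_3$ a noisy copy of $X_1$, $X_2$ a noisy copy of $X_3$, and $X_4$ a noisy copy of $X_2$. In the order $1,2,3,4$ this is a positive network with edges
\[
1\to2,\qquad 1\to3,\qquad 2\to3,\qquad 2\to4 .
\]
With exact entropies and small $\tau$ we get $B_1=\{3\}$ and $B_2=\{3,4\}$. Neither set reveals the edge $1\to2$, but $B_1$ does contain the last child of node $1$. For $U=\{1\}$, the network corresponds to the sequence of moves
\[
\emptyset\to\{1\}\to\{1,2\}\to\{1,2,3\}\to\{2,3\}\to\{2,3,4\}.
\]
The set $C_1=\{1,3\}$ is present for a single step. Now take many independent copies of the example. In any interleaving of their orders, at most one copy shows this pattern at a time. A typical subset of the nodes shows it in a quarter of the copies, and so need not be visited.

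Lemma~\ref{lem:last} fails without positivity. If $X_1=X_2=X_3$ is a uniform sign and the edges are $1\to2$ and $1\to3$, then $B_1=\{2\}$ is a valid choice and misses the last child.

\subsection{Sample And Time Complexity}

Fix $d$, $m$ and $\alpha$. With $\lambda=0$, Theorem~\ref{thm:main} gives any constant error per node from $O(\log n)$ samples. It gives total error $\KL(\Ghat)\le\zeta$ from $O(n^2\zeta^{-2}\log n)$ samples. Exact recovery under Assumption~\ref{as:gap} takes $O(n^4\zeta^{-2}\log n)$ samples. If edge strengths are bounded below by a constant, $O(\log n)$ samples ensure that the output scores at least as well as $G^*$ under any decomposable score, including BIC and BDeu. For $\zeta\ge1/\poly(n)$, time and space are $O((2-\varepsilon)^n)$ in all these cases, with $\varepsilon>0$ depending only on $d$.

\section{Lower Bound}

We use SETH \cite{ip} in its randomized form. It states that for every $\gamma>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT on $n$ variables in time $O(2^{(1-\gamma)n})$.

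\begin{theorem}\label{thm:lower}
Assume SETH and let $\gamma\in(0,1)$. For every sufficiently large $d$ there is a constant $\zeta>0$ such that no randomized algorithm solves the following task in time $O(2^{(1-\gamma)n})$. Given access to independent samples from a binary distribution that satisfies Assumption~\ref{as:pos} with $\alpha=1/10$, return with probability at least $2/3$ a DAG $G\in\calG_d$ with $\KL(G)\le\zeta$.
\end{theorem}

The algorithm may draw as many samples as its time allows. The proof is in Appendix~\ref{app:lower}. It maps a formula to a distribution that is easy to sample, with only slightly more nodes than the formula has variables. Every order that fits this distribution with $d$ parents per node encodes a satisfying assignment.

\section{Concluding Remarks}

Positive discrete networks of any bounded in-degree can be learned exponentially faster than by dynamic programming over all subsets. Under SETH, no single base below $2$ works for all in-degrees. The results are asymptotic: the constants in Theorem~\ref{thm:main} are far from practical, and we report no experiments. We have not obtained a $(2-\varepsilon)^n$ algorithm that optimizes an arbitrary score exactly over $\calG_d$ for every $d$. We also do not know whether positivity can be dropped while keeping the in-degree of the output at most $d$.

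\begin{thebibliography}{99}
\small
\bibitem{abbeel} P. Abbeel, D. Koller and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. \emph{JMLR}, 7, 2006.
\bibitem{barik} A. Barik and J. Honorio. Learning discrete Bayesian networks in polynomial time and sample complexity. arXiv:1803.04087, 2018.
\bibitem{bcgm} A. Bhattacharyya, D. Choo, S. Gayen and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. \emph{AAAI}, 2025.
\bibitem{bjorklund} A. Bj\"orklund, T. Husfeldt, P. Kaski and M. Koivisto. The traveling salesman problem in bounded degree graphs. \emph{ACM Trans. Algorithms}, 8, 2012.
\bibitem{cip} C. Calabro, R. Impagliazzo and R. Paturi. A duality between clause width and clause density for SAT. \emph{CCC}, 2006.
\bibitem{chickering96} D. M. Chickering. Learning Bayesian networks is NP-complete. In \emph{Learning from Data}, Springer, 1996.
\bibitem{chickering04} D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{JMLR}, 5, 2004.
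\bibitem{choo} D. Choo, J. Q. Yang, A. Bhattacharyya and C. L. Canonne. Learning bounded-degree polytrees with known skeleton. arXiv:2310.06333, 2023.
\bibitem{chowliu} C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inf. Theory}, 14, 1968.
\bibitem{cygan} M. Cygan et al. On problems as hard as CNF-SAT. \emph{ACM Trans. Algorithms}, 12, 2016.
\bibitem{harviainen} J. Harviainen, K. Rychkova and M. Koivisto. Quantum speedups for Bayesian network structure learning. arXiv:2305.19673.
\bibitem{hoffgen} K.-U. H\"offgen. Learning and robust learning of product distributions. \emph{COLT}, 1993.
\bibitem{ip} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{JCSS}, 62, 2001.
\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{JCSS}, 63, 2001.
\bibitem{koivisto} M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. \emph{JMLR}, 5, 2004.
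\bibitem{nederlof} J. Nederlof. Finding large set covers faster via the representation method. \emph{ESA}, 2016.
\bibitem{ott} S. Ott, S. Imoto and S. Miyano. Finding optimal models for small gene networks. \emph{Pacific Symposium on Biocomputing}, 2004.
\bibitem{perrier} E. Perrier, S. Imoto and S. Miyano. Finding optimal Bayesian network given a super-structure. \emph{JMLR}, 9, 2008.
\bibitem{raskutti} G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. \emph{Stat}, 7, 2018.
\bibitem{sethi} R. Sethi. Complete register allocation problems. \emph{SIAM J. Comput.}, 4, 1975.
\bibitem{shachter} R. D. Shachter. Evaluating influence diagrams. \emph{Operations Research}, 34, 1986.
\bibitem{silander} T. Silander and P. Myllym\"aki. A simple approach for finding the globally optimal Bayesian network structure. \emph{UAI}, 2006.
\bibitem{spirtes} P. Spirtes, C. Glymour and R. Scheines. \emph{Causation, Prediction, and Search}. MIT Press, 2000.
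\bibitem{uhler} C. Uhler, G. Raskutti, P. B\"uhlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.}, 41, 2013.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:accurate}}\label{app:accurate}

\begin{proof}
There are at most $(nm+1)^r$ assignments to sets of at most $r$ variables. By Hoeffding's inequality and a union bound, if
\[
N\ge\frac{1}{2\xi^2}\log\frac{2(nm+1)^r}{\delta},
\]
then with probability at least $1-\delta$ each has empirical frequency within $\xi$ of its probability. A conditional entropy involving at most $r$ variables is a difference of two sums, each with at most $m^r$ terms of the form $-x\log x$. For $\xi\le1/e$, each term changes by at most $\xi\log(1/\xi)$. So for any distribution and any $|B|<r$,
\begin{equation}\label{eq:generalentropy}
|\Hhat(u\mid B)-H(u\mid B)|\le2m^r\xi\log(1/\xi).
\end{equation}

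Under Assumption~\ref{as:pos}, each variable takes each value with probability at least $\alpha$ given any values of its predecessors. Revealing the variables in the order $\prec$ gives
\begin{equation}\label{eq:marginal}
P(X_W=x_W)\ge\alpha^{|W|}\qquad\text{for all }W\subseteq V\text{ and all }x_W.
\end{equation}
The function $-x\log x$ has Lipschitz constant at most $\log(2e/\alpha^r)$ on $[\alpha^r/2,1]$. For $\xi\le\alpha^r/2$, the bound in \eqref{eq:generalentropy} can therefore be replaced by $2m^r\xi\log(2e/\alpha^r)$. Take $r=\Lambda+1$ and let $\xi$ be a small constant multiple of $\tau$. Since $\tau$ is a constant multiple of $\eta$, the lemma follows.
\end{proof}

\section{Proof of Lemma \ref{lem:last}}\label{app:last}

\begin{proof}
\textbf{The cost of pruning.} Fix a node $u$ with $|M(u)|\le\Lambda$, and put $\Sigma_j=\sum_{i\ge j}w(u,c_i)$. If $u\to c_j$ is deleted, then \eqref{eq:prune} gives $\Sigma_j\le\theta+3\Sigma_{j+1}$. The deleted edges form a final segment of at most $\Lambda$ edges. Hence each has strength at most $3^\Lambda\theta/2=\sqrt\eta/(2d)$.

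Obtain a table $q_c$ from $p_c$ by fixing every deleted parent of $c$ to the value $1$. These tables define a network $Q$ on $G^\circ$. Changing one parent at a time shows that $|\log(p_c/q_c)|\le\sqrt\eta/2$ everywhere. If two distributions satisfy $|\log(p/q)|\le w$, then $|p-q|\le w\max(p,q)$ pointwise, and so
\[
\KL(p\|q)\le\KL(p\|q)+\KL(q\|p)=\sum_b(p(b)-q(b))\log\frac{p(b)}{q(b)}\le2w^2 .
\]
The chain rule now gives $\KL(G^\circ)\le\KL(P\|Q)\le\eta n/2$.

\textbf{First statement.} By \eqref{eq:moral}, at least $n/2$ nodes have $|M(u)|\le\Delta$. For such a node and any $B\subseteq V\setminus\{u\}$ with $|B|\le\Lambda$,
\[
\Hhat(u\mid M(u))\le H(u\mid M(u))+\tau\le H(u\mid B)+\tau\le\Hhat(u\mid B)+2\tau .
\]
Thus $u$ is screened.

\textbf{Second statement.} Let $c=c_j$ be the last child of $u$ in $G^\circ$, so that \eqref{eq:prune} fails at $j$. Suppose $c\notin B_u$, and put $W=(B_u\cup M(u))\setminus\{c\}$. Since $|M(u)|\le\Lambda$, screening and accuracy give $H(u\mid B_u)\le H(u\mid M(u))+4\tau$. We have $B_u\subseteq W$ and $M(u)\subseteq W\cup\{c\}$. The conditional mutual information therefore satisfies
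\begin{equation}\label{eq:cmi}
I(X_u;X_c\mid X_W)=H(u\mid W)-H(u\mid M(u))\le4\tau .
\end{equation}

We derive the opposite inequality. Choose $a,a',b,z$ attaining $w(u,c)$. Choose $b'$ with $p_c(b'\mid a,z)\le p_c(b'\mid a',z)$, which exists because both rows sum to one. Extend $z$ to an assignment $y$ of $W$. For a function $f$ of $(x_u,x_c)$, write
\[
\partial f=f(a,b)-f(a',b)-f(a,b')+f(a',b').
\]
This vanishes if $f$ does not depend on one of its arguments. With $X_W=y$ fixed,
\[
\log P(x_u\mid x_c,y)=\log p_u(x_u\mid x_{\pi_u})+\sum_{i=1}^{\ell}\log p_{c_i}(x_{c_i}\mid x_{\pi_{c_i}})-\log Z(x_c),
\]
where $Z$ normalizes and the parent sets are those of $G^*$. The tables $p_u$ and $p_{c_i}$ with $i<j$ do not involve $x_c$, and $Z$ does not involve $x_u$. These terms contribute nothing to $\partial$. The term $i=j$ contributes at least $w(u,c)$. Each term $i>j$ contributes at least $-2w(u,c_i)$. As \eqref{eq:prune} fails at $j$,
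\[
\partial\log\frac{P(x_u\mid x_c,y)}{P(x_u\mid y)}=\partial\log P(x_u\mid x_c,y)>\theta .
\]
At one of the four pairs $(x_u,x_c)$, the logarithm on the left exceeds $\theta/4$ in absolute value. Since $|W|+2\le t$, inequality \eqref{eq:marginal} shows that $P(x_u\mid x_c,y)$, $P(x_u\mid y)$ and $P(x_c,y)$ are all at least $\alpha^t$. Hence $|P(x_u\mid x_c,y)-P(x_u\mid y)|>\alpha^t\theta/4$. By Pinsker's inequality,
\[
I(X_u;X_c\mid X_W)\ge P(x_c,y)\,\KL\big(P(\cdot\mid x_c,y)\,\big\|\,P(\cdot\mid y)\big)>\frac{\alpha^{3t}\theta^2}{8}=4\tau .
\]
This contradicts \eqref{eq:cmi}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Exhaustive search gives $s(\Ghat)\le s(G^\circ)$ directly, so for the analysis of the search we may assume $n\ge16\chi/\beta$. Then $\beta|U|/4\ge1$ for every large class $U$.

\paragraph{Running time.} Steps 1 and 2 take time $N\poly(n)$. Fix a large class $U$ and a uniformly random $A\subseteq V$. The sets $C_u$ for $u\in U$ are disjoint and have at most $\Delta+1$ elements. So the events $C_u\subseteq A$ are independent, and each has probability at least $\beta$. The Chernoff bound gives
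\[
|\calA_U|\le2^ne^{-\beta|U|/8}\le2^ne^{-\beta n/(32\chi)}\le2^{(1-\varepsilon_d)n}.
\]
Each state has at most $n$ outgoing moves. Their costs are nonnegative and computable in polynomial time, as is membership in $\calA_U$. Dijkstra's algorithm, generating states as it reaches them, takes time $|\calA_U|\poly(n)$. There are at most $\chi$ classes.

\paragraph{From paths to DAGs.} Put $s_0=\sum_v s_v(T_v)$, and consider a path of cost $\kappa$ from $\emptyset$ to $V\setminus U$. Every node outside $U$ is added on this path. List the added nodes by the time of their first addition, and append the others. The parents of an added node belong to the state before its first addition, so they come earlier in the list. A node $u$ that is never added lies in $U$. Its parent set $T_u$ avoids $U$, because $U$ has no conflicts. Thus the decoded graph belongs to $\calG_d$.

Its score equals $s_0$ plus the costs of the first additions. All other moves have nonnegative cost, so its score is at most $s_0+\kappa$.

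\paragraph{Proof of the first statement.} By Lemma~\ref{lem:accurate} we may assume that the sample is accurate. This event does not depend on the score. Call a screened node $u$ \emph{bad} if it has a child in $G^\circ$ and its last child in $G^\circ$ is not in $C_u$. By Lemma~\ref{lem:last}, a bad node either has $|M(u)|>\Lambda$ or is a parent of a hub. By \eqref{eq:moral}, at most $\Delta n/\Lambda$ nodes are of the first kind. There are at most $\Delta n/\Lambda$ hubs, and each has at most $d$ parents. The number of bad nodes is therefore at most
\[
(d+1)\Delta n/\Lambda=\beta n/16 .
\]
At least $n/2$ nodes are screened, and the classes that are not large contain at most $n/4$ of them. So some large class $U$ contains at most $\beta|U|/4$ bad nodes.

We build a path for this class. Add the nodes in the order $\prec$. After each addition, forget every node of $U$ in the current set whose children in $G^\circ$ have all been added.

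Let $A$ be the set after such a round of forgetting, and suppose $C_u\subseteq A$ with $u\in U$. Since $u\in A$, the last child of $u$ has not been added. That child is not in $A$, hence not in $C_u$, and so $u$ is bad. Thus $A$ contains at most $\beta|U|/4$ of the sets $C_u$ with $u\in U$. The next addition completes at most one more, because these sets are disjoint. Forgetting completes none. Every set on the path therefore lies in $\calA_U$.

The path ends at $V\setminus U$. When a node is added, all its parents in $G^\circ$ are present, so the total cost is at most $s(G^\circ)-s_0$. The previous paragraph gives $s(\Ghat)\le s(G^\circ)$.

If all strengths are at least $\sqrt\eta>\theta$, then \eqref{eq:prune} fails at $j=\ell$ for every node, and $G^\circ=G^*$.

\paragraph{Proof of the second statement.} For $G\in\calG_d$, accuracy gives
\[
\big|s(G)-\KL(G)-H(X_V)-\lambda|G|\big|\le\tau n .
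\]
Apply this to $\Ghat$ and $G^\circ$. The first statement, Lemma~\ref{lem:last} and $\tau\le\eta/4$ yield
\[
\KL(\Ghat)+\lambda|\Ghat|\le\KL(G^\circ)+\lambda|G^\circ|+2\tau n\le\lambda|G^*|+\eta n .
\]

\paragraph{Proof of the third statement.} Here $\eta n=\lambda/2$. Since $\KL(\Ghat)\ge0$, the second statement gives $|\Ghat|\le|G^*|+1/2$, that is, $|\Ghat|\le|G^*|$. It also gives $\KL(\Ghat)\le\lambda dn+\lambda/2\le\zeta$. By Assumption~\ref{as:gap}, the two skeletons agree. \qed

\section{Proof of Theorem \ref{thm:agnostic}}\label{app:agnostic}

Use the score \eqref{eq:score} with $\lambda=0$. Put $D=4d(d+1)$ and $k=\lfloor\gamma n/(12(D+1))\rfloor$.

\paragraph{The algorithm.} Compute all local scores for parent sets of size at most $D$. Then run $\lceil n(3/2)^k\rceil$ independent trials. In each trial, draw $k$ nodes independently and uniformly, and discard the trial if two coincide. Let $U$ be the set drawn. Find a best DAG in $\calG_D$ in which all nodes of $U$ are sinks and at most $kD$ other nodes have more than $d$ parents. Return the best DAG over all trials, or the empty DAG if all were discarded. The first statement holds because $k(D+1)\le\gamma n$.

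In a trial, each node of $U$ takes its best parent set within $V\setminus U$. For $A\subseteq V\setminus U$, let $F(A,j)$ be the best score of a DAG on $A$ with in-degree at most $D$ and at most $j$ nodes of in-degree above $d$. Removing a sink gives
\[
F(A,j)=\min_{v\in A}\ \min_{S\subseteq A\setminus\{v\},\ |S|\le D}\Big(s_v(S)+F\big(A\setminus\{v\},\,j-\mathbf 1[|S|>d]\big)\Big),
\]
with $F(\emptyset,j)=0$ for $j\ge0$ and $F(\cdot,-1)=\infty$. A trial thus takes time $2^{n-k}\poly(n)$, and all trials together take time $2^n(3/4)^k\poly(n)$. The stated bound follows from $D+1\le9d^2$ and $\log_2(4/3)/108>1/300$.

\paragraph{Some trial is good.} Fix a DAG $G$ of best score in $\calG_d$ and a topological order of it. Call $U$ \emph{good} if every $u\in U$ has $|M_G(u)|\le D$ and $M_G(u)\cap U=\emptyset$. By \eqref{eq:moral}, at least $3n/4$ nodes satisfy the first condition. The relation $v\in M_G(u)$ is symmetric, so each suitable draw excludes at most $D+1$ nodes. Given that the earlier draws were suitable, the next is suitable with probability at least $3/4-k(D+1)/n\ge2/3$. Hence some trial draws a good set of $k$ distinct nodes with probability at least $1-e^{-n}$.

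\paragraph{A good set can be moved to the end.} For $u\in U$, let $c_1,\dots,c_\ell$ be its children in topological order. Let $A_i$ be the set of members of $M_G(u)$ that precede $c_i$, and put $A_{\ell+1}=M_G(u)$. Then
\[
\pi_u\subseteq A_1,\qquad \pi_{c_i}\subseteq A_i\cup\{u\},\qquad A_i\cup\{c_i\}\subseteq A_{i+1}.
\]
Conditioning does not increase entropy. Together with the chain rule, this gives
\begin{align*}
\Hhat(u\mid A_i)+\Hhat(c_i\mid\pi_{c_i})
&\ge\Hhat(u\mid A_i)+\Hhat(c_i\mid A_i\cup\{u\})\\
&=\Hhat(c_i\mid A_i)+\Hhat(u\mid A_i\cup\{c_i\})\\
&\ge\Hhat(c_i\mid A_i)+\Hhat(u\mid A_{i+1}).
\end{align*}
Summing over $i$ and using $\pi_u\subseteq A_1$, we obtain
\begin{equation}\label{eq:reversal}
\Hhat(u\mid\pi_u)+\sum_i\Hhat(c_i\mid\pi_{c_i})\ge\Hhat(u\mid M_G(u))+\sum_i\Hhat(c_i\mid A_i).
\end{equation}

Give $c_i$ the parent set $A_i$, and give $u$ the parent set $M_G(u)$. Since $U$ is good, the sets $\{u,c_1,\dots,c_\ell\}$ for different $u\in U$ are disjoint. We can therefore make all these changes at once. Afterwards no node has a parent in $U$, and the edges within $V\setminus U$ respect the old order. The new graph is feasible for the trial, and by \eqref{eq:reversal} its score is at most $s(G)$. This proves the second statement.

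For the third statement, apply \eqref{eq:generalentropy} with $r=D+1$ and $\xi$ a small constant multiple of $\eta/\log(2/\eta)$. With probability at least $1-\delta$, every local score is within $\eta/2$ of the true conditional entropy. The second statement then gives $\KL(\Ghat)\le\KL(G')+\eta n$ for all $G'\in\calG_d$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

By SETH, choose $k$ such that $k$-SAT on $n_0$ variables cannot be solved in randomized time $O(2^{(1-\gamma/3)n_0})$. Put $\xi=\gamma/10$. Below, \emph{bounded} means bounded in terms of $k$ and $\gamma$.

\subsection{Preparing the formula}

The sparsification lemma \cite{ipz,cip} writes a $k$-CNF formula on $n_0$ variables, in time $2^{\xi n_0}\poly(n_0)$, as a disjunction of at most $2^{\xi n_0}$ $k$-CNF formulas on the same variables. In each of them, every variable occurs a bounded number of times. We treat these formulas one at a time.

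Call a clause \emph{positive} if it asks that some variable in a set be true, and \emph{negative} if it asks that some variable in a set be false. We pass to such clauses by the block encoding of \cite{cygan}. Choose a constant $h$ and an even $b\le(1+\xi)h$ with $\binom{b}{b/2}\ge2^h$. Split the variables into blocks of size $h$, padding if necessary. Replace each block by $b$ new variables, and fix a surjection from their balanced assignments onto $\{0,1\}^h$.

For every set of $b/2+1$ new variables in a block, add both the positive and the negative clause. These clauses force each block to be balanced. Next take an original clause, and a balanced assignment to the blocks it touches that decodes to a violation of it. Add the positive clause on the variables that this assignment makes false. Among balanced assignments to those blocks, the added clause excludes exactly that one.

The resulting formula $\Phi$ is satisfiable exactly when the sparse formula is. It has at most $(1+\xi)n_0+O(1)$ variables, bounded clause width and bounded occurrences.

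\subsection{The distribution}

All nodes take values $\pm1$, and noisy copies are as in Section~\ref{sec:example}. There are three groups of nodes.
\begin{itemize}
\item There is one \emph{variable node} for each variable of $\Phi$.
\item There are \emph{checkers} $y_1,\dots,y_{4q}$, where $q=\lceil\xi n_0\rceil$. Distribute the positive clauses evenly among $y_2,y_4,\dots,y_{2q}$, and the negative clauses evenly among $y_{2q+2},y_{2q+4},\dots,y_{4q}$. Each checker receives a bounded number of clauses.
\item The \emph{core} is a disjoint union $K=S\cup Z_0\cup Z_1$ of a \emph{selector} $S$ and two \emph{pools}. Let $\sigma_i$ be the product of the values in $Z_i$.
\end{itemize}

A \emph{gadget} is a rule for generating a few nodes outside the core. In a \emph{path gadget} $(v_1,\dots,v_\ell)$ with pool $i$, the node $v_1$ is a noisy copy of $\sigma_i$, and each later node is a noisy copy of the one before it. In a \emph{parity gadget} with pool $i$, the nodes have joint law $2^{-\ell}(1+\frac12\sigma_iv_1\cdots v_\ell)$. Every proper subset of a parity gadget is uniformly distributed. We use the following gadgets:
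\begin{enumerate}
\item[(a)] for every $j$, the path $(y_j)$ with pool $j\bmod2$;
\item[(b)] for every $j\ge2$, the path $(y_{j-1},y_j)$ with pool $(j-1)\bmod2$;
\item[(c)] for every positive clause, a path with pool $1$ through its variables and ending at its checker;
\item[(d)] for every negative clause, a parity gadget with pool $1$ on its variables and its checker.
\end{enumerate}

Gadgets have bounded size, and each node is in a bounded number of them. So there are constants $D$ and $g$, depending only on $k$ and $\gamma$, with two properties. Each node shares a gadget with at most $D$ other nodes. The gadgets can be greedily colored with $g$ colors so that gadgets of one color are disjoint. For any $d\ge g+2D+4$, set
\[
|Z_0|=|Z_1|=D+1,\qquad |S|=d-2D-1,\qquad\text{so that }|K|=d+1 .
\]
Assign to each color its own word in $\{\pm1\}^S$ with exactly three entries $-1$.

To draw from $P$, first draw the core from the law $2^{-|K|}(1+\frac12\prod_{z\in K}x_z)$. If the selector shows the word of a color, the gadgets of that color are \emph{active} and are generated independently. All remaining nodes are independent and uniform. A sample takes polynomial time and needs no satisfying assignment. The number of nodes is $n\le(1+5\xi)n_0+O(1)$.

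\subsection{A satisfying assignment gives a network of in-degree $d$}

Order the nodes as follows: the core, the true variables, the checkers $y_1,\dots,y_{4q}$, and the false variables. A core node has at most $d$ predecessors. For any other node $v$, the law of $v$ given its predecessors depends only on the selector, the earlier nodes of its active gadget, and the pool of that gadget. We check that only one pool ever matters for $v$.

A variable node occurs only in gadgets with pool $1$. For a checker $y_j$, the pool other than $j\bmod2$ occurs in three ways:
\begin{itemize}
\item in gadget (b) ending at $y_j$, where the earlier node $y_{j-1}$ separates $y_j$ from the pool;
\item in a gadget (c), where a true variable on the path precedes $y_j$ and separates it from the pool;
\item in a gadget (d), where a false variable comes after $y_j$, so that $y_j$ is conditionally uniform.
\end{itemize}
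Each node outside the core therefore needs at most $|S|+(D+1)+D=d$ parents.

Given the core and all other nodes of an active path gadget, a node takes each value with probability at least $\frac{1/16}{1/16+9/16}=\frac1{10}$. By averaging, the same holds given the core and any subset of those nodes. All other table entries are at least $1/4$. Hence $P$ satisfies Assumption~\ref{as:pos} with $\alpha=1/10$.

\subsection{A good network gives a satisfying assignment}

Put $L=(d+1)+(3d+2)(D+1)$, and choose $\zeta>0$ with $4\sqrt{\zeta/2}<16^{-L}$. Let $G\in\calG_d$ have $\KL(G)\le\zeta$, and fix any topological order of $G$. We first prove the following claim.
\begin{quote}
$(*)$ If $W\supseteq\pi_v$ is a set of at most $3d+1$ predecessors of $v$, then $P(x_v\mid x_W)$ depends on $x_W$ only through $x_{\pi_v}$.
\end{quote}
By Pinsker's inequality, some network $Q$ on $G$ is within total variation distance $\sqrt{\zeta/2}$ of $P$. It satisfies
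\[
Q(x_v,x_W)\,Q(x_{\pi_v})=Q(x_v,x_{\pi_v})\,Q(x_W).
\]
With $P$ in place of $Q$, the two sides differ by at most $4\sqrt{\zeta/2}$. The core and each gadget can be generated node by node with probabilities that are multiples of $1/4$. Given the core, any $3d+2$ nodes meet at most $3d+2$ active gadgets, each of size at most $D+1$. So each of the four marginal probabilities of $P$ is a multiple of $4^{-L}$. Both sides are then multiples of $16^{-L}$, and they must be equal. Since $P$ is positive everywhere, $(*)$ follows.

\paragraph{The checkers $y_2,\dots,y_{4q}$ come after the core.} Let $z$ be the last core node, and take $W=(K\setminus\{z\})\cup\pi_z$. Consider the all-ones assignment to $W$, and the assignments obtained from it by flipping one core node. In each of them the selector has at most two entries $-1$, whatever the value of $z$. No gadget is active, so $z$ is conditionally a noisy copy of the product of the other core nodes. Each flip changes this law. By $(*)$ we get $K\setminus\{z\}\subseteq\pi_z$, and equality holds because $|K|=d+1$.

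Suppose that some $y_j$ with $j\ge2$ precedes $z$. Applying $(*)$ with $W=\pi_z\cup\{y_j\}$ shows that $y_j$ and $z$ are independent given $K\setminus\{z\}$. But $y_j$ ends a path gadget for each of the two pools, by (a) and (b). When such a gadget of length $\ell$ and pool $i$ is active, the mean of $y_j$ given the core is $2^{-\ell}\sigma_i$. Flipping a node of $Z_i$ negates this mean. Flipping a node of $S$ deactivates all gadgets and makes it zero. So the mean depends on every core node, including $z$, which is a contradiction.

\paragraph{Each checker can depend on only one pool.} Let $j\ge2$. Call a gadget \emph{open at $y_j$} in either of two cases:
\begin{itemize}
\item it is a path ending at $y_j$, and all its other nodes come after $y_j$;
\item it is a parity gadget containing $y_j$, and all its other nodes come before $y_j$.
\end{itemize}
Suppose a gadget with pool $i$ is open at $y_j$. Let $W$ consist of $K$, the parents of $y_j$, and the nodes of the gadget that precede $y_j$. Then $|W|\le3d+1$. When the gadget is active, the mean of $y_j$ given $X_W$ is $\sigma_i$ times a nonzero factor that does not depend on $Z_i$. Flipping a node of $Z_i$ negates it, and flipping a node of $S$ makes it zero. By $(*)$, all of $S\cup Z_i$ are parents of $y_j$.

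Gadget (a) is always open at $y_j$. If a gadget with the other pool were also open, then $y_j$ would have $d+1$ parents. Applying this to gadgets (b), (c) and (d) shows that:
\begin{enumerate}
\item the checkers appear in the order $y_1,\dots,y_{4q}$;
\item every positive clause has a variable before its checker;
\item every negative clause has a variable after its checker.
\end{enumerate}
Declare a variable true exactly when it precedes $y_{2q}$. This assignment satisfies $\Phi$.

\subsection{Conclusion}

Suppose an algorithm as in Theorem~\ref{thm:lower} exists for these $d$ and $\zeta$. For each sparse formula, run it on samples from the corresponding $P$, and stop it at its time bound. Decode an assignment from its output and test that assignment on $\Phi$. Accept if some test succeeds.

An unsatisfiable input is never accepted, and a satisfiable one is accepted with probability at least $2/3$. The total time is at most
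\[
2^{\xi n_0}\,2^{(1-\gamma)(1+5\xi)n_0}\poly(n_0)\le2^{(1-2\gamma/5)n_0}\poly(n_0).
\]
This contradicts the choice of $k$. \qed

\end{document}
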